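# Worst-case growth of maximum likelihood parameter estimates for Gaussian processes: the complex and multi-output Ornstein–Uhlenbeck priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a real Ornstein–Uhlenbeck process is fitted by maximum likelihood to $N+1$ equispaced evaluations of a Riemann integrable function with finite quadratic variation $V^2$ and mean square $I>0$, the drift and diffusion estimates are known to converge. This article shows that convergence can fail once the function has two real components, and determines how badly. For the complex Ornstein–Uhlenbeck prior with a fixed initial value, and any function with finite $V^2$ and $I>0$, we prove that the frequency estimate is at most $(V^2/(\gamma I)+o(1))\log N$ in modulus, where $\gamma<2$ is an explicit constant. If the function is continuous, $\gamma$ can be replaced by $\pi$. Both constants are attained. For continuous functions with any number of components, a convergent covariation matrix and a non-singular Gram matrix, we characterise the possible limits of the drift matrix estimate divided by $\log N$.

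***Index Terms*—** Gaussian process regression, Ornstein–Uhlenbeck process, maximum likelihood estimation, quadratic variation, Lévy area

## 1. INTRODUCTION

A Gaussian process used to model a deterministic function is usually misspecified, so the theory of consistent estimation does not describe its fitted parameters. Karvonen, Tronarp and Särkkä [8] found a case that can be analysed exactly. For the real Ornstein–Uhlenbeck prior and equispaced points on $[0,1]$, they expressed the limits of the maximum likelihood estimates through the quadratic variation, the mean square and the end values of the function. Later work on deterministic data has treated magnitude parameters [9, 12] and the lengthscale of the Gaussian kernel [13], also for real-valued functions.

In this article we ask how much of [8] survives for vector-valued functions. The smallest extension is the complex Ornstein–Uhlenbeck process of Arató, Kolmogorov and Sinai [2], which has one more parameter, a frequency $\omega$. Let $f$ have finite quadratic variation $V^2(f)$ along the full sequence of equispaced grids, and mean square $I(f)>0$. Propositions 3.5 and 3.6 show that the damping and diffusion estimates still converge, while

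$$\limsup_{N\to\infty}\frac{|\omega_{\rm ML}|}{\log N}\le\frac{V^2(f)}{I(f)}\times\begin{cases}1/\pi&\text{if $f$ is continuous},\\ 1/\gamma&\text{in general},\end{cases}\tag{1}$$

with $\gamma<2$ defined in (3). Section 4 shows that both bounds are attained. The first is attained by an everywhere differentiable function, and also by a Gaussian process whose real projections are all Ornstein–Uhlenbeck processes. Proposition 4.3 gives the corresponding characterisation for drift matrices and continuous functions.

The divergence comes from the signed area swept out by $f$. Diehl, Friz and Mai [6] showed that multivariate drift estimators depend on this area and are therefore discontinuous in the uniform norm. Pathwise integration beyond the gradient case of Föllmer [7] accordingly assumes that the area exists [4]. It is classical that the area can diverge at Brownian regularity [14, 10, 11], and a logarithmic bound along dyadic grids is elementary (Section 3.3). For self-similar Gaussian processes, positivity of the spectral density imposes a constraint analogous to the first line of (1) [1]. To our knowledge, the sharp bounds for individual functions, the gap between the two constants and the matrix characterisation are new. They require no Hölder condition. They do depend on a particular feature of [8], namely that the quadratic variation is taken along *all* equispaced grids rather than a nested subsequence.

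## 2. SETTING

Let $f\colon[0,1]\to\mathbb C$ be a deterministic function. Put $h=1/N$. The data are $f_n=f(nh)$ for $n=0,\dots,N$, and their increments are $\Delta_n=f_n-f_{n-1}$.

### 2.1. A complex Ornstein–Uhlenbeck model

The model for $f$ is

$$\mathrm dX(t)=-(\lambda-\mathrm i\omega)X(t)\,\mathrm dt+\sqrt\kappa\,\mathrm dW(t),\qquad X(0)=f(0),\tag{2}$$

where $W$ is a complex Wiener process with $\mathbb E|W(t)|^2=t$. The parameters are the *damping* $\lambda\in\mathbb R$, the *frequency* $\omega\in\mathbb R$ and the *diffusion coefficient* $\kappa\ge0$. If $\lambda>0$ and $\kappa=2\lambda\sigma^2$, the covariance kernel is

$$\sigma^2\mathrm e^{\mathrm i\omega(t-t')}\big(\mathrm e^{-\lambda|t-t'|}-\mathrm e^{-\lambda(t+t')}\big).$$

For $\omega=0$ this is the kernel studied in [8].

### 2.2. On quadratic variation and area

Define

$$V_N(f)=\sum_{n=1}^N|\Delta_n|^2,\qquad A_N(f)=\sum_{n=1}^N\operatorname{Im}(\bar f_{n-1}f_n).$$

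The *quadratic variation* is $V^2(f)=\lim_{N\to\infty}V_N(f)$, when this limit exists. The number $A_N(f)$ is twice the signed area swept out by the piecewise linear interpolant of the data. It equals the functional

$$A(g)=\operatorname{Im}\int\bar g(t)g'(t)\,\mathrm dt$$

evaluated at that interpolant.

The constant in (1) is

$$\gamma=\inf_{\beta>0}\frac{S(\beta)}{\beta},\qquad S(\beta)=1+\sum_{n=1}^\infty\phi_\beta(n),\qquad \phi_\beta(x)=4\sin^2\Big[\frac\beta2\log\Big(1+\frac1x\Big)\Big].\tag{3}$$

The Cauchy–Schwarz inequality gives $\log^2(1+1/n)<1/(n(n+1))$, and hence $\gamma\le S(1)<2$. Numerical evaluation suggests that $\gamma\approx1.95$, attained near $\beta=1.05$. These approximate values are not used below.

## 3. ASYMPTOTICS OF MAXIMUM LIKELIHOOD ESTIMATES

In this section we derive the estimates, prove a sharp inequality between $A_N$ and $V_N$, and deduce (1).

### 3.1. Maximum likelihood estimation

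Put $a=\mathrm e^{-(\lambda-\mathrm i\omega)h}$ and $r=\kappa\int_0^h\mathrm e^{-2\lambda t}\,\mathrm dt$. By the Markov property, the negative log-likelihood of (2) is

$$N\log(\pi r)+\frac1r\sum_{n=1}^N|f_n-af_{n-1}|^2 .$$

Let $b_N=\sum_{n=1}^N\bar f_{n-1}f_n$ and $c_N=\sum_{n=1}^N|f_{n-1}|^2$. Whenever $b_N\neq0$, minimisation over $a$ and $r$ gives

$$\lambda_{\rm ML}-\mathrm i\omega_{\rm ML}=-N\operatorname{Log}\frac{b_N}{c_N},\qquad \kappa_{\rm ML}=\frac{V_N(f)-|b_N-c_N|^2/c_N}{N\int_0^h\mathrm e^{-2\lambda_{\rm ML}t}\,\mathrm dt}.\tag{4}$$

The likelihood determines $\omega$ only modulo $2\pi N$. The principal logarithm selects the maximiser of least modulus, so the divergence found below is not caused by this choice.

### 3.2. Asymptotic analysis

It is convenient to work on the real line. Let $\Gamma_N=\{n/N:n\in\mathbb Z\}$. For a compactly supported function, $V_N$ and $A_N$ denote the corresponding sums over all of $\Gamma_N$. In the lemmas we assume that $z\colon\mathbb R\to\mathbb C$ satisfies

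$$z=0\text{ outside }(0,P)\text{ for some }P\in\mathbb N,\qquad V_N(z)\le1\text{ for all }N\ge1.\tag{5}$$

We write $z_N$ for the piecewise linear interpolant of $z$ on $\Gamma_N$, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $q(x)$ for the reduced denominator of $x\in\mathbb Q$. The letter $C$ denotes absolute constants. Terms written as $O(\cdot)$ or $o(\cdot)$ may depend on all quantities held fixed.

The idea is to average $V_N$ over $N$. Near a rational point, this average behaves like an integral over dilations of a single grid. The Mellin transform diagonalises both that integral and the area. The first lemma compares different grids through their common refinements.

**Lemma 3.1.** *Suppose that (5) holds. There is $F\in L^2(\mathbb R)$ such that the following hold for all positive integers $L,M,N,T,T'$.*

*(a) $\|z_N'\|^2\le N$ and $\|z_N-F\|\le CN^{-1/2}$.*

*(b) $|A_M(z)-A_N(z)|\le C(M/N)^{1/2}$ if $N\le M$. In particular, $A_N(z)=O(\log N)$.*

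*(c) If $T\le T'\le2T$ and a measure $\mu$ gives mass at most $a$ to every interval $[n/T,(n+1)/T)$, then $\int|z_{T'}-z_T|^2\,\mathrm d\mu\le Ca$.*

*(d) $\sum_{x\in\Gamma_L}|z(x)-z_T(x)|^2\le C$ if $L\le T$.*

*(e) $\sum_{x\in\Gamma_L}\int_{1/(2L)<|s|\le1/L}|F(x+s)-z(x)|^2\,\mathrm ds/|s|\le C$.*

*Proof.* We have $\|z_N'\|^2=NV_N(z)\le N$. If $N$ divides $L$, then $z_L-z_N$ vanishes on $\Gamma_N$, and $z_N'$ is the cellwise average of $z_L'$. The Poincaré inequality on each cell gives

$$\|z_L-z_N\|\le N^{-1}\|z_L'\|\le L^{1/2}/N.$$

Repeated doubling yields $\|z_{2^kN}-z_N\|\le CN^{-1/2}$ for all $k$. In particular, $z_{2^k}$ converges to some $F$. Since $\|z_{2^kN}-z_{2^k}\|\le(N/2^k)^{1/2}$, the sequence $z_{2^kN}$ has the same limit. This proves (a).

Integration by parts gives $A(u)-A(w)=\operatorname{Im}\int\overline{(u-w)}\,(u+w)'$ for compactly supported Lipschitz functions, so (b) follows from (a).

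On an interval $D$ of length $1/T$ we have $\sup_D|w|^2\le2T\int_D|w|^2+2T^{-1}\int_D|w'|^2$. Summing this over the cells with $w=z_{T'}-z_T$ and using (a) proves (c). For (d), take a multiple $T'$ of $L$ in $[T,2T]$ and apply (c) to the counting measure of $\Gamma_L$.

Finally, adding and subtracting $z_L(x+s)$ bounds the sum in (e) by $CL\|F-z_L\|^2+CV_L(z)$. □

Part (d) only bounds the discrepancy between $z$ and an interpolant. The next lemma shows that this discrepancy is small on average over the grids.

**Lemma 3.2.** *Suppose that (5) holds. Fix an integer $K\ge2$ and put $Q=K^2$. As $M\to\infty$ through multiples of $Q!$,*

$$\frac1M\sum_{M\le N<2M}\ \sum_{x\in\Gamma_N}|z(x)-z_{KM}(x)|^2\le\frac CK+o(1).$$

*Proof.* Put $R=\lfloor(\log M)^{1/2}\rfloor$ and $D=(\log M)^4$. We take $M$ so large that $\max(Q,R)<D$ and $D^R\le M$. A rational $x$ lies in at most $2M/q(x)$ of the grids in the sum. Points with $q(x)\le Q$ contribute nothing because they belong to $\Gamma_{KM}$.

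*Points with $Q<q(x)\le D$.* Split the integers in $(Q,D]$ into consecutive blocks of length $R$, the last possibly shorter. The product $L$ of a block is at most $M$, and every $x$ with denominator in that block lies in $\Gamma_L$. By Lemma 3.1(d), these points contribute at most

$$C\sum_{0\le j\le D}\frac1{Q+jR}\le\frac CQ+\frac{C(1+\log D)}R=\frac CQ+o(1).$$

*Points with $q(x)>D$.* Define

$$\mu=\frac1M\sum_{M\le N<2M}\ \sum_{x\in\Gamma_N,\ q(x)>D}\delta_x .$$

We claim that every interval of length $\ell$ has $\mu$-measure at most $C(M\ell+1/D)$. The lattice points $(N,n)$ for which $n/N$ is counted in this interval lie in a triangle of area $2M^2\ell$ with a vertex at the origin. If they are not on a single line through the origin, Pick's theorem, applied to their convex hull with the origin, bounds their number by $4M^2\ell+2$. Otherwise they all represent one rational, and there are at most $2M/D$ of them. The claim follows.

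Let $k\ge0$ be minimal such that $T=2^kKM\ge(2M)^R$. Then $k\le CR\log M$. By the claim and Lemma 3.1(c),

$$\|z_T-z_{KM}\|_{L^2(\mu)}\le C\sum_{j=0}^{k-1}\Big(\frac1{2^jK}+\frac1D\Big)^{1/2}\le\frac C{\sqrt K}+\frac{Ck}{\sqrt D}=\frac C{\sqrt K}+o(1).$$

It remains to compare $z_T$ with $z$. Split the integers in $[M,2M)$ into at most $M/R+1$ blocks of at most $R$ consecutive integers. A point with $q(x)>D>R$ lies in at most one grid from each block, and the product of a block is at most $T$. Lemma 3.1(d) therefore gives

$$\int|z-z_T|^2\,\mathrm d\mu\le\frac CM\Big(\frac MR+1\Big)=o(1).\qquad\square$$

Let $g$ be a compactly supported Lipschitz function with $g(0)=0$. For $q\in\mathbb N$ and real $\nu>0$, put

$$B_{q,\nu}(g)=\frac1q\sum_{m\in\mathbb Z}\Big|g\Big(\frac{m+q}{q\nu}\Big)-g\Big(\frac m{q\nu}\Big)\Big|^2 .$$

This is the sum of squared increments at spacing $1/\nu$, averaged over $q$ shifts of the grid. Define also

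$$E_q(g)=\int_0^\infty B_{q,\nu}(g)\frac{\mathrm d\nu}\nu,\qquad H(g)=\int_{\mathbb R}|g(s)|^2\frac{\mathrm ds}{|s|}.$$

The next lemma is the source of both constants in (1).

**Lemma 3.3.** *The infimum in (3) is positive and attained. Moreover, for every $g$ as above:*

*(a) $\gamma|A(g)|\le E_1(g)$.*

*(b) For each $\eta\in(0,\pi)$ there is $C_\eta$, independent of $q$ and $g$, such that $(\pi-\eta)|A(g)|\le E_q(g)+C_\eta H(g)$.*

*(c) For every $T>0$,*

$$\int_0^TB_{q,\nu}(g)\frac{\mathrm d\nu}\nu\le4T\|g\|^2,\qquad\int_T^\infty B_{q,\nu}(g)\frac{\mathrm d\nu}\nu\le\frac{\|g'\|^2}T .$$

*Proof.* As $\beta\to\infty$, we have $\phi_\beta(\beta u)\to4\sin^2(1/(2u))$ uniformly on compact subsets of $(0,\infty)$. The limit function has integral $\pi$ over $(0,\infty)$. The expression $(q\beta)^{-1}\sum_{m\ge1}\phi_\beta(m/q)$ is a Riemann sum for $u\mapsto\phi_\beta(\beta u)$ with mesh at most $1/\beta$ and non-negative terms. Restricting it to a sufficiently large compact interval shows that there is $\beta_\eta$ such that

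$$\frac1q\sum_{m\ge1}\phi_\beta(m/q)\ge(\pi-\eta)|\beta|\qquad\text{for all }q\ge1\text{ and }|\beta|\ge\beta_\eta.\tag{6}$$

Thus $\liminf_{\beta\to\infty}S(\beta)/\beta\ge\pi>S(1)$. Since $S$ is continuous and $S\ge1$, the infimum in (3) is positive and attained.

The functions $y\mapsto g(\pm\mathrm e^y)$ and their derivatives are square-integrable. Let $a_\pm$ be their unitary Fourier transforms. By Plancherel's theorem,

$$A(g)=\int\beta\big(|a_+|^2-|a_-|^2\big)\,\mathrm d\beta,\qquad H(g)=\int\big(|a_+|^2+|a_-|^2\big)\,\mathrm d\beta .$$

In $E_q(g)$, a term with $m\ge1$ compares $g(\mathrm e^y)$ with its translate by $\log(1+q/m)$. It therefore equals $q^{-1}\int\phi_\beta(m/q)|a_+|^2\,\mathrm d\beta$. The terms with $m\le-q-1$ give the same expressions with $a_-$. Discarding the remaining terms and using (6) proves (b) with $C_\eta=\pi\beta_\eta$. If $q=1$, the remaining terms are $m=0$ and $m=-1$, and they sum to $H(g)$. Hence

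$$E_1(g)=\int S(|\beta|)\big(|a_+|^2+|a_-|^2\big)\,\mathrm d\beta,$$

which proves (a).

For (c), use $B_{q,\nu}(g)\le4q^{-1}\sum_{m\ne0}|g(m/(q\nu))|^2$ and substitute $s=m/(q\nu)$ in each term. When $\nu\le T$, a given $s$ arises from at most $qT|s|$ values of $m$. This gives the first bound. The second follows from $B_{q,\nu}(g)\le\|g'\|^2/\nu$. □

To apply Lemma 3.3 we localise $z$, using the Farey arcs of the circle method and a quadratic partition of unity. Fix $K\ge2$ and $Q=K^2$. By Dirichlet's approximation theorem, the intervals

$$\{t:|t-x|<1/(q(x)Q)\},\qquad x\in\mathbb Q,\quad q(x)\le Q,$$

cover $\mathbb R$. Choose a finite set $\mathcal X$ of these centres and smooth functions $\chi_x\colon\mathbb R\to[0,1]$, supported in the corresponding intervals, such that $\sum_{x\in\mathcal X}\chi_x^2=1$ on $[0,P]$. Define the linear maps

$$(L_xw)(s)=\chi_x(x+s)\,[w(x+s)-w(x)].$$

**Lemma 3.4.** *Suppose that (5) holds, and let $v=\limsup_NV_N(z)$. Put $M_J=2^JQ!$ and $U=z_{KM_J}$. As $J\to\infty$,*

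$$\sum_{x\in\mathcal X}A(L_xU)=A(U)+O(1),\tag{7}$$

$$\sum_{x\in\mathcal X}E_{q(x)}(L_xU)\le\big(v+CK^{-1/2}+o(1)\big)\log M_J.\tag{8}$$

*Proof.* Because the $\chi_x$ are real, $\sum_xA(\chi_xU)=A(U)$. We have $U(x)=z(x)$ for $x\in\mathcal X$. Integration by parts shows that subtracting $z(x)\chi_x$ changes $A(\chi_xU)$ by at most $2|z(x)|\,\|U\|\,\|\chi_x'\|=O(1)$. This proves (7).

For (8), fix $k<J$ and write $M=M_k$ and $u=z_{KM}$. Define a seminorm by

$$[w]^2=\sum_{x\in\mathcal X}\int_M^{2M}B_{q(x),\nu}(L_xw)\frac{\mathrm d\nu}\nu .$$

We bound $[U]$ in three steps. The $o(1)$ terms in these steps tend to zero as $k\to\infty$ and do not depend on $J$.

*Step 1: replacing $U$ by $u$.* The difference $U-u$ vanishes on $\mathcal X$, so $\sum_x\|L_x(U-u)\|^2=\|U-u\|^2$. Lemmas 3.3(c) and 3.1(a) give

$$[U-u]^2\le8M\|U-u\|^2\le C/K.$$

*Step 2: replacing $\nu$ by an integer.* Fix $x\in\mathcal X$, and write $q=q(x)$ and $g=L_xu$. Partition $[M,2M)$ into half-open intervals of length $q$, and let $D_N$ be the one containing the integer $N$. As $N$ ranges over the integers in one such interval and $n$ ranges over $\mathbb Z$, the number $n-Nx$ takes every value in $q^{-1}\mathbb Z$ exactly once. The contribution of $x$ to $[u]^2$ is therefore

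$$\sum_{M\le N<2M}\frac1q\int_{D_N}\sum_{n\in\mathbb Z}\Big|g\Big(\frac{n+1-Nx}\nu\Big)-g\Big(\frac{n-Nx}\nu\Big)\Big|^2\frac{\mathrm d\nu}\nu.\tag{9}$$

Put $s_n=(n-Nx)/N$ and $s_n'=(n-Nx)/\nu$. For $\nu\in D_N$,

$$|s_n-s_n'|\le\frac qM\min(|s_n|,|s_n'|).$$

Since $g$ is supported in $|s|<1/(qQ)$, either $g(s_n)=g(s_n')=0$ or $|s_n-s_n'|<1/(QM)$. The segments joining $s_n$ to $s_n'$ in the second case are disjoint, because the $s_n$ are more than $1/(2M)$ apart and $Q\ge4$. Consequently,

$$\sum_n|g(s_n)-g(s_n')|^2\le\frac{\|g'\|^2}{QM}.$$

Moreover, $\sum_x\|(L_xu)'\|^2\le2KM+O(1)$. The weights $q^{-1}\int_{D_N}\mathrm d\nu/\nu$ sum to $\log2$, and each equals $(1+o(1))/N$. We may thus replace $\nu$ by $N$ in the arguments of $g$ in (9). By the triangle inequality and $Q=K^2$, the result is

$$[u]\le(1+o(1))\Big(\sum_{M\le N<2M}\frac1N\sum_{x\in\mathcal X}V_N\big(\chi_x(u-u(x))\big)\Big)^{1/2}+\frac C{\sqrt K}+o(1).$$

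*Step 3: removing the cut-offs.* For consecutive points $t<t'$ of $\Gamma_N$, the increment of $\chi_x(u-u(x))$ is

$$\chi_x(t')[u(t')-u(t)]+[\chi_x(t')-\chi_x(t)][u(t)-u(x)].$$

The squared moduli of the first terms sum, over $x$ and $t$, to $V_N(u)$. Those of the second terms sum to $O(M^{-1/2})$, because $\sup|u|^2\le2\|u\|\,\|u'\|=O(M^{1/2})$. Furthermore,

$$V_N(u)^{1/2}\le V_N(z)^{1/2}+2\Big(\sum_{t\in\Gamma_N}|z(t)-u(t)|^2\Big)^{1/2}.$$

Lemma 3.2 and the first two steps now give

$$[U]\le(v\log2)^{1/2}+CK^{-1/2}+o(1).$$

Square this inequality, recalling that $v\le1$, and sum over $k=0,\dots,J-1$. This gives the bound in (8) for the range $M_0\le\nu<M_J$. By Lemma 3.3(c), the ranges $\nu<M_0$ and $\nu\ge M_J$ contribute $O(1)$. □

We can now prove the inequality between area and quadratic variation.

**Proposition 3.5.** *Let $f\colon[0,1]\to\mathbb C$ be any function with $v=\limsup_NV_N(f)<\infty$. Then*

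$$\limsup_{N\to\infty}\frac{|A_N(f)|}{\log N}\le\frac v\gamma .$$

*If $f$ is continuous at every rational point of $[0,1]$, then $\gamma$ may be replaced by $\pi$.*

*Proof.* Let $\ell$ be the affine function that agrees with $f$ at $0$ and $1$. Put $z=f-\ell$ on $[0,1]$ and $z=0$ elsewhere. Then $V_N(z)=V_N(f)-|f(1)-f(0)|^2/N$, so after multiplying $f$ by a constant we may assume (5). By Lemma 3.1(a),

$$A_N(f)-A_N(z)=\operatorname{Im}\int_0^1(\bar\ell+2\bar z_N)\,\ell'\,\mathrm dt=O(1).$$

It is thus enough to bound $\alpha=\limsup_N|A_N(z)|/\log N$. Choose $N_j\to\infty$ along which this upper limit is attained.

*Oscillation at rational points.* For $x\in\mathbb Q$, put

$$m_j(x)=\frac1{\log N_j}\int_{1/N_j<|s|\le1}|F(x+s)-z(x)|^2\frac{\mathrm ds}{|s|}.$$

Applying Lemma 3.1(e) to the grid sizes $L,2L,4L,\dots$ shows that

$$\limsup_{j\to\infty}\sum_{x\in\Gamma_L}m_j(x)\le C\qquad\text{for every }L.$$

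After passing to a diagonal subsequence, $m_j(x)\to m(x)$ for every rational $x$, and $\sum_{x\in\mathbb Q}m(x)\le C$. If $z$ is continuous at $x$, then $m(x)=0$. Indeed, for every $\varepsilon>0$ we have $|z_N-z(x)|\le\varepsilon$ on a fixed neighbourhood of $x$ for all large $N$, and $F$ inherits this bound almost everywhere.

Fix $K$, choose $J$ with $M_J\le N_j<2M_J$, and let $U$ be as in Lemma 3.4. Lemma 3.1(b) gives $A(U)=A_{N_j}(z)+O(1)$. For $x\in\mathcal X$, split the integral $H(L_xU)$ at $|s|=1/N_j$. On the inner part use $|U(x+s)-U(x)|^2\le|s|\,\|U'\|^2$, and on the outer part compare $U$ with $F$. This gives

$$\begin{aligned}H(L_xU)&\le\frac{2\|U'\|^2}{N_j}+2N_j\|U-F\|^2+2m_j(x)\log N_j\\&=2m_j(x)\log N_j+O(1).\end{aligned}\tag{10}$$

*The continuous case.* Here $m\equiv0$. Apply Lemma 3.3(b) to every $L_xU$, sum over $x$, and use (7), (8) and (10). Dividing by $\log N_j$ gives in the limit

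$$(\pi-\eta)\alpha\le v+CK^{-1/2}.$$

Let $K\to\infty$ and then $\eta\to0$.

*The general case.* Given $\varepsilon>0$, choose $P\in\mathbb N$ such that $\sum_{x\notin\Gamma_P}m(x)\le\varepsilon$, and replace $z$ by $z(\cdot/P)$. This replaces $V_N$ by $V_{PN}$ and $A_N$ by $A_{PN}$. Hence (5) is preserved and $v$ does not increase. By Lemma 3.1(b), the limit $\alpha$ along $N_j$ is unchanged. The new value of $m$ at $x$ is the old value at $x/P$, because the two integration ranges differ by a bounded number of dyadic shells, each controlled by Lemma 3.1(e). We may therefore assume that

$$\sum_{x\in\mathbb Q\setminus\mathbb Z}m(x)\le\varepsilon .$$

Apply Lemma 3.3(a) at the integer centres, where $q(x)=1$. At the other centres apply Lemma 3.3(b) with $\eta=\pi-\gamma$. From (7), (8) and (10) we obtain

$$\gamma\alpha\le v+CK^{-1/2}+2C_{\pi-\gamma}\,\varepsilon .$$

Let $K\to\infty$ and then $\varepsilon\to0$. □

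**Proposition 3.6.** *Suppose that $V^2(f)$ exists and is finite. Then $I(f)=\lim_Nc_N/N$ exists, and $c_N/N=I(f)+O(N^{-1/2})$. If $I(f)>0$, then*

$$\lambda_{\rm ML}\to\frac{|f(0)|^2-|f(1)|^2+V^2(f)}{2I(f)},\qquad\kappa_{\rm ML}\to V^2(f),\qquad\omega_{\rm ML}=\frac{A_N(f)}{I(f)}+o(1),$$

*and the bounds (1) hold.*

*Proof.* By Lemma 3.1(a) and the reduction in the preceding proof, the interpolants of $f$ converge in $L^2([0,1])$ at the rate $O(N^{-1/2})$. The step function with the values $f_0,\dots,f_{N-1}$ is within $(V_N(f)/N)^{1/2}$ of the interpolant and has squared norm $c_N/N$. This proves the first assertion.

Expanding $|f_n|^2-|f_{n-1}|^2$ and summing, as in [7, 8], gives

$$b_N-c_N=\tfrac12\big[|f(1)|^2-|f(0)|^2-V_N(f)\big]+\mathrm iA_N(f).$$

This is $O(\log N)$ by Proposition 3.5. Thus $b_N/c_N=1+O(N^{-1}\log N)$, and (4) yields

$$\lambda_{\rm ML}-\mathrm i\omega_{\rm ML}=-\frac{b_N-c_N}{I(f)}+O(N^{-1/2}\log N).$$

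Taking real and imaginary parts gives the claims about $\lambda_{\rm ML}$ and $\omega_{\rm ML}$. In the formula for $\kappa_{\rm ML}$, the numerator tends to $V^2(f)$ and the denominator to one. Finally, (1) follows from Proposition 3.5. □

### 3.3. Interpretation of the results

**Real functions.** If $f$ is Riemann integrable, then $I(f)=\int_0^1|f|^2\,\mathrm dt$. For real $f$ the area vanishes, and Proposition 3.6 recovers the limits in [8] when $I(f)>0$. It also shows that Riemann integrability is needed only to identify $I(f)$, not for convergence of the estimates.

**Jumps.** Let $f$ be the sum of a continuous function $g$ and a right-continuous step function with finitely many jumps $d_k$. Then $V_N(f)=V_N(g)+\sum_k|d_k|^2+o(1)$, and summation by parts gives $A_N(f)=A_N(g)+O(1)$. Hence (1) holds with the constant $\pi$ and with $V^2(f)$ reduced by $\sum_k|d_k|^2$. Such jumps increase the diffusion estimate but do not contribute to the growth of the frequency estimate.

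**The role of non-nested grids.** Quadratic variation can depend on the sequence of partitions [3, 5], and so does the constant in Proposition 3.5. If $\Delta_n$ are the increments on the grid of size $2N$, then

$$|A_{2N}(f)-A_N(f)|=\Big|\sum_{n=1}^N\operatorname{Im}(\bar\Delta_{2n-1}\Delta_{2n})\Big|\le\tfrac12V_{2N}(f).$$

Control of the dyadic grids alone therefore gives a bound along those grids with $2\log2$ in place of $\pi$. This is sharp for continuous functions. Lévy's C-curve splits each increment $\Delta$ into $(1-\mathrm i)\Delta/2$ and $(1+\mathrm i)\Delta/2$, so that $V_{2^k}=1$ and $A_{2^k}=k/2$. By Proposition 3.5, this curve must have $\limsup_NV_N\ge\pi/(2\log2)>2$.

**Prediction.** The fitted forecast at time $1+s$ is $f(1)\mathrm e^{-(\lambda_{\rm ML}-\mathrm i\omega_{\rm ML})s}$. Suppose that Proposition 3.6 applies, $f(1)\ne0$ and $|\omega_{\rm ML}|\to\infty$. Then the forecast tends weakly to zero in $L^2([0,1])$ while its norm has a positive limit. No subsequence of the forecasts converges in this space.

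## 4. EXAMPLES

The first two examples attain the two bounds in (1). The third attains the continuous bound with well-specified real components. We then treat any number of outputs.

### 4.1. Differentiable function

Let $\rho\colon[0,1]\to\mathbb R$ be continuous, and continuously differentiable on $(0,1]$ with $s\rho'(s)$ bounded. Define

$$w(s)=\rho(s)\,s^2\exp(-\mathrm is^{-4})\quad(0<s\le1),\qquad w(s)=0\quad(s\le0).\tag{11}$$

This function is differentiable at every point of its domain, including the origin.

**Lemma 4.1.** *Let $t_0\in[0,1)$ and $f(t)=w(t-t_0)$. Then*

$$V^2(f)=\frac{4\pi}5\rho(0)^2,\qquad\sum_{n=1}^N\Delta_n^2\to0,\qquad A_N(f)=4\int_{N^{-1/5}}^1\rho(s)^2\frac{\mathrm ds}s+O(1).$$

*Proof.* Put $\tau=N^{-1/5}$, $s_n=nh-t_0$, $u_n=s_n/\tau$ and $\psi(s)=-s^{-4}$. The points $u_n$ have spacing $\tau^4$. Uniformly for $u_n$ in a fixed interval $[a,b]\subset(0,\infty)$,

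$$\psi(s_{n+1})-\psi(s_n)=4u_n^{-5}+o(1),$$

and hence

$$\Delta_{n+1}=\tau^2\mathrm e^{\mathrm i\psi(s_n)}\big[\rho(0)u_n^2\big(\mathrm e^{4\mathrm iu_n^{-5}}-1\big)+o(1)\big].\tag{12}$$

Since $w(s)=O(s^2)$, the cells with $u_n<a$ contribute $O(a^5)+o(1)$ to $V_N(f)$. Since $w'(s)=O(s^{-3})$, those with $u_n>b$ contribute at most $h\int_{b\tau}^1|w'|^2=O(b^{-5})$. By (12), the remaining cells form a Riemann sum. Letting $a\to0$ and $b\to\infty$ gives

$$V^2(f)=\rho(0)^2\int_0^\infty4u^4\sin^2(2u^{-5})\,\mathrm du=\frac85\rho(0)^2\int_0^\infty\frac{\sin^2y}{y^2}\,\mathrm dy=\frac{4\pi}5\rho(0)^2.$$

By (12) and the same tail bounds, the second claim follows if

$$\tau^4\sum_{u_n\in[a,b]}\mathrm e^{2\mathrm i\psi(s_n)}k(u_n)\to0$$

for every continuous $k$. The upper limit of the modulus of this expression is at most $\int_a^b|k|$. It therefore suffices to take $k(u)=k_1(u)(\mathrm e^{8\mathrm iu^{-5}}-1)$ with $k_1\in C^1([a,b])$. Such functions are dense in $L^1([a,b])$ because the second factor has finitely many zeros. For these $k$ the expression equals

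$$\tau^4\sum_{u_n\in[a,b]}k_1(u_n)\big(\mathrm e^{2\mathrm i\psi(s_{n+1})}-\mathrm e^{2\mathrm i\psi(s_n)}\big)+o(1),$$

which tends to zero by summation by parts.

In $A_N(f)$, the cells with $s_n\le\tau$ give $O(\tau^{-4})$ non-zero terms of size $O(\tau^4)$. On any other cell, $\operatorname{Im}(\bar f_nf_{n+1})$ differs from $\operatorname{Im}\int\bar ww'$ by at most $(\int|w'|)^2\le h\int|w'|^2$, with all integrals over that cell. These errors sum to $O(1)$. Since $\operatorname{Im}(\bar ww')=4\rho(s)^2/s$, the last claim follows. □

Take $\rho\equiv1$ and $t_0=0$, so that

$$f(t)=t^2\exp(-\mathrm it^{-4}).$$

Then $V^2(f)=4\pi/5$ and $I(f)=1/5$. Proposition 3.6 gives

$$\lambda_{\rm ML}\to2\pi-\tfrac52,\qquad\kappa_{\rm ML}\to\tfrac{4\pi}5,\qquad\omega_{\rm ML}=4\log N+O(1).$$

The first bound in (1) is thus attained.

The lemma has two further consequences. For $\rho(s)=(1-\log s)^{-\varepsilon/2}$ with $0<\varepsilon<1$, the quadratic variation is zero, yet $\omega_{\rm ML}$ grows like $(\log N)^{1-\varepsilon}$. Also, the real differentiable function $t^2\cos(t^{-4})$ has quadratic variation $2\pi/5$. The remark in [8, Section 3.3] that differentiable functions have zero quadratic variation therefore needs an additional condition, such as a bounded derivative.

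### 4.2. Discontinuous function

For $\beta>0$, let $f(0)=0$ and

$$f(t)=\mathrm e^{\mathrm i\beta\log t},\qquad0<t\le1.$$

This function is bounded and smooth away from the origin. It is therefore Riemann integrable, and $I(f)=1$. Since $f_n=N^{-\mathrm i\beta}n^{\mathrm i\beta}$ for $n\ge1$,

$$V_N(f)=1+\sum_{n=1}^{N-1}\phi_\beta(n)\to S(\beta),\qquad A_N(f)=\sum_{n=1}^{N-1}\sin\Big[\beta\log\Big(1+\frac1n\Big)\Big]=\beta\log N+O(1).$$

Consequently, $\lambda_{\rm ML}\to(S(\beta)-1)/2$ and $\omega_{\rm ML}=\beta\log N+O(1)$. Choosing $\beta$ to be a minimiser in (3) attains the second bound in (1). A single oscillatory discontinuity thus raises the worst-case growth by the factor $\pi/\gamma>\pi/2$.

### 4.3. Well-specified components

Let $Z$ be a centred, circularly symmetric complex Gaussian process with

$$\mathbb E\big[Z(s+t)\overline{Z(s)}\big]=\frac4\pi\int_0^\infty\frac{\mathrm e^{\mathrm i\xi t}}{1+\xi^2}\,\mathrm d\xi .$$

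The real part of this covariance is $2\mathrm e^{-|t|}$. Hence $\operatorname{Re}(cZ)$ is a stationary Ornstein–Uhlenbeck process with kernel $\mathrm e^{-|t-t'|}$ whenever $|c|=1$. We take a continuous version of $Z$. The construction pairs a process with its harmonic conjugate, a device known to produce divergent area [10, 11].

**Proposition 4.2.** *Almost surely, $f=Z|_{[0,1]}$ satisfies $V^2(f)=4$ and $\omega_{\rm ML}/\log N\to4/(\pi I(f))$.*

*Proof.* Each of $\operatorname{Re}Z$ and $\operatorname{Im}Z$ solves an equation $\mathrm dY=-Y\,\mathrm dt+\sqrt2\,\mathrm dB$ with $B$ a standard Brownian motion. Chi-squared tail bounds and the Borel–Cantelli lemma give $V_N(B)\to1$ almost surely. The drift does not affect the limit, so $V^2(f)=4$. Also, $I(f)>0$ almost surely.

Splitting the following integral at $\xi=N$ gives

$$\mathbb EA_N(f)=\frac{4N}\pi\int_0^\infty\frac{\sin(\xi/N)}{1+\xi^2}\,\mathrm d\xi=\frac4\pi\log N+O(1).$$

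Let $\Sigma_f$ and $\Sigma_\Delta$ be the covariance matrices of $(f_{n-1})_{n=1}^N$ and $(\Delta_n)_{n=1}^N$. The equation for $Y$ implies $\mathbb E|\int_0^1g\,\mathrm dY|^2\le C\int_0^1|g|^2$ for deterministic step functions $g$. Thus $\Sigma_\Delta$ has operator norm $O(1/N)$, while $\operatorname{tr}\Sigma_f=2N$. By Wick's formula and circular symmetry,

$$\operatorname{Var}A_N(f)\le\operatorname{Var}\sum_{n=1}^N\bar f_{n-1}\Delta_n=\operatorname{tr}(\Sigma_f\Sigma_\Delta)=O(1).$$

Chebyshev's inequality and the Borel–Cantelli lemma now give $A_N(f)/\log N\to4/\pi$ almost surely along $N=2^k$. Lemma 3.1(b), with the reduction used in Proposition 3.5, extends this to all $N$. Proposition 3.6 completes the proof. □

### 4.4. Several outputs

Now let $f\colon[0,1]\to\mathbb R^d$ be modelled by

$$\mathrm dX(t)=-\Lambda X(t)\,\mathrm dt+\Sigma^{1/2}\,\mathrm dW(t),\qquad X(0)=f(0),$$

where $W$ is a standard $d$-dimensional Wiener process. With the transition covariance treated as a free parameter, the maximum likelihood estimate of $\mathrm e^{-\Lambda h}$ is the least-squares one. Thus

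$$\Lambda_{\rm ML}=-N\operatorname{Log}(\mathbf B_N\mathbf C_N^{-1}),\qquad\mathbf B_N=\sum_{n=1}^Nf_nf_{n-1}^{\mathsf T},\qquad\mathbf C_N=\sum_{n=1}^Nf_{n-1}f_{n-1}^{\mathsf T}.$$

Put $\mathbf V_N=\sum_{n=1}^N\Delta_n\Delta_n^{\mathsf T}$.

**Proposition 4.3.** *Fix real symmetric $d\times d$ matrices $V\succeq0$ and $G\succ0$.*

*(a) Suppose that $f$ is continuous, $\mathbf V_N\to V$ and $\int_0^1ff^{\mathsf T}\,\mathrm dt=G$. Then $\Lambda_{\rm ML}/\log N$ is bounded as $N\to\infty$. Each of its limit points has the form $\Omega G^{-1}$, where $\Omega$ is real and*

$$\Omega^{\mathsf T}=-\Omega,\qquad V+\mathrm i\pi\Omega\succeq0.\tag{13}$$

*(b) For every real $\Omega$ satisfying (13), there is an everywhere differentiable $f$ that meets the assumptions of (a) and for which $\Lambda_{\rm ML}=\Omega G^{-1}\log N+O(1)$.*

*Proof.* Let $\Omega_N$ be the antisymmetric part of $\sum_nf_{n-1}f_n^{\mathsf T}$. For $u\in\mathbb C^d$, the scalar function $u^*f$ satisfies

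$$V_N(u^*f)=u^*\mathbf V_Nu,\qquad A_N(u^*f)=\mathrm iu^*\Omega_Nu.$$

By Proposition 3.5, $\Omega_N=O(\log N)$, and every limit point $\Omega$ of $\Omega_N/\log N$ satisfies $\pi|u^*\Omega u|\le u^*Vu$ for all $u$. This gives (13).

Proposition 3.6 and polarisation give $\mathbf C_N/N=G+O(N^{-1/2})$. Moreover,

$$\mathbf C_N-\mathbf B_N=\tfrac12\big[\mathbf V_N+f(0)f(0)^{\mathsf T}-f(1)f(1)^{\mathsf T}\big]+\Omega_N.$$

Expanding the logarithm yields

$$\Lambda_{\rm ML}=(\mathbf C_N-\mathbf B_N)G^{-1}+o(1)=\Omega_NG^{-1}+O(1),\tag{14}$$

which proves (a).

For (b), write

$$V+\mathrm i\pi\Omega=\frac{2\pi}5\sum_{j=1}^du_ju_j^*,\qquad u_j\in\mathbb C^d.$$

In (11), choose a smooth $\rho$ with values in $[0,1]$ such that $\rho(0)=1$ and $\rho(s)=0$ for $s\ge\delta$. For small $\delta$, there are translates $w_1,\dots,w_d$ of $w$ with disjoint closed supports in $(0,1/2)$.

Consider the function $\operatorname{Re}(u_jw_j)$. By the first two claims of Lemma 4.1, its covariation matrix tends to $\frac{2\pi}5\operatorname{Re}(u_ju_j^*)$. By the third, its matrix $\Omega_N$ equals

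$$\tfrac12\operatorname{Im}(u_ju_j^*)\,A_N(w_j)=\tfrac25\operatorname{Im}(u_ju_j^*)\log N+O(1).$$

These contributions add for large $N$ because the supports are separated. Hence $g=\sum_j\operatorname{Re}(u_jw_j)$ has $\mathbf V_N\to V$ and $\Omega_N=\Omega\log N+O(1)$.

Take $\delta$ so small that $G_0=\int_0^1gg^{\mathsf T}\,\mathrm dt\prec G$. Choose smooth, $L^2$-orthonormal real functions $e_1,\dots,e_d$ supported in $(1/2,1)$, and set

$$f=g+(G-G_0)^{1/2}(e_1,\dots,e_d)^{\mathsf T}.$$

Then $\int_0^1ff^{\mathsf T}\,\mathrm dt=G$. The smooth term changes $\mathbf V_N$ by $o(1)$ and $\Omega_N$ by $O(1)$, so (14) proves (b). □

For $d=2$, the inequality in (13) reads $|\Omega_{12}|\le\sqrt{\det V}/\pi$. For $d=1$, antisymmetry forces $\Omega=0$, in agreement with the convergence found in [8].

## 5. CONCLUSIONS AND DISCUSSION

We have determined how far the convergence results of [8] extend to the complex Ornstein–Uhlenbeck prior. For functions with finite quadratic variation and positive mean square, the damping and diffusion estimates keep their limits. The frequency estimate can diverge, and (1) gives its exact worst-case growth. Neither differentiability nor correct specification of every real projection prevents the worst behaviour possible for continuous functions.

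The two constants in (1) arise from the way equispaced grids meet at rational points. Around an end point, all the grids are dilations of one another, and an oscillation that is periodic in $\log t$ can exploit this. Continuity makes such oscillations negligible. Only high Mellin frequencies then matter, and these give the constant $\pi$.

Our results concern equispaced points and a fixed initial value. One question about several outputs also remains open. For Riemann integrable functions that need not be continuous, the proof of Proposition 4.3(a) gives $V+\mathrm i\gamma\Omega\succeq0$. We do not know whether $\gamma$ is still optimal when the whole covariation matrix is required to converge, since the example in Section 4.2 controls only its trace.
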